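# Gradual Relaxation of Randomized Response by Rejection Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan gave an algorithm that relaxes the Local Differential Privacy (LDP) guarantee of a randomized response step by step. Every output is distributed as a standard randomized response at the current guarantee, and all the outputs together cost no more than the latest one. This paper gives a short proof of that theorem, for the same algorithm, every domain size, and any number of relaxations.

The algorithm is shown to be rejection sampling on a shrinking set. The accepted sample supplies the current response, and the rejected samples do not involve the private value. Both guarantees then follow from the independence of the accepted sample and the rejected ones.

## 1. Introduction

Under LDP [2], a user randomizes a private value before anyone else sees it. The amount of privacy that the user is willing to spend may later grow, for instance because the value has become less sensitive. A second, independent report would split the budget between two noisy answers and lose accuracy. Pan [1] showed that for randomized response this loss can be avoided by correlating each report with the previous one.

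Pan's transition probabilities come from a linear program and are verified by substitution. Is there a description of the algorithm from which its guarantees can be read off directly? This paper provides one.

### 1.1. Our Result

Let an object $X$ take values in $[m]=\{1,\dots,m\}$, where $m\ge2$, and let its privacy budget be released as $0<\epsilon_1\le\dots\le\epsilon_n$. The algorithm of [1], restated in Section 2.2, reports $o_1,\dots,o_n$. Write $o_{\le i}=(o_1,\dots,o_i)$. The main theorem of that paper [1, Theorems 3.4 and 3.5] asserts two properties for every $i\in[n]$.

**Property 1.1.** The output $o_i$ is distributed as an $\epsilon_i$-LDP randomized response:

$$
\Pr(o_i=z\mid X=a)=R_i(z\mid a):=\frac{1}{e^{\epsilon_i}+m-1}\times
\begin{cases}e^{\epsilon_i}&\text{if } z=a,\\ 1&\text{if } z\ne a.\end{cases}
$$

**Property 1.2.** The transcript $o_{\le i}$ is $\epsilon_i$-LDP. That is, for all $a,b\in[m]$ and $y\in[m]^i$,

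$$
\Pr(o_{\le i}=y\mid X=a)\le e^{\epsilon_i}\Pr(o_{\le i}=y\mid X=b).
$$

Our proof uses a dartboard with one segment for each possible value and one extra segment that stands for the true value. As the budget grows, the $m$ ordinary segments shrink. The user throws darts in secret and always reports the label of the first dart that is still on the board. A dart can drop off only from an ordinary segment, so the discarded darts reveal nothing about $X$.

Sections 3.1 and 3.2 prove both properties for this process, and Section 3.3 shows that it is Pan's algorithm. The only tool is Lemma 2.1, which is proved below.

### 1.2. Existing Work

The proof in [1] checks eight privacy inequalities and the probability constraints for one relaxation. It then extends the result by two inductions, one of which rests on a nine-case identity for likelihood ratios. None of these steps is used here.

The shortest earlier approach that we know runs backward: draw the most accurate output first, and degrade it to obtain the others. Xiao, Tao, and Chen [4] constructed collusion-proof releases of randomized response at several retention probabilities, without stating an LDP guarantee. Gupte and Sundararajan [5] used successive degradation for the geometric mechanism. Andersson et al. [6] developed it for a large class of additive noises, and obtained online release by conditioning the joint distribution. Wang et al. [7] applied it to further mechanisms. Koufogiannis, Han, and Pappas [3] relaxed the Laplace mechanism by a process that often repeats its last output, as the present one does. The aim of exhibiting the transcript as a post-processing of its last entry comes from this line of work. Section 4.1 compares the proofs.

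Our tools are also classical. Rejection sampling is due to von Neumann [8]. Coupling several distributions through the first acceptable point of one random sequence is the correlated sampling of Broder [9], Kleinberg and Tardos [10], and Holenstein [11]; see [12]. Separating a data-independent part of a local randomizer is the "privacy blanket" idea of Balle et al. [13]. Rejection sampling has also been used to compress LDP reports [14]. What this paper adds is the choice of nested sets that makes correlated sampling private, and the identification of the resulting process with Pan's algorithm. We are not aware of an earlier proof along these lines.

## 2. Background

### 2.1. Local Differential Privacy (LDP)

A query with finitely many outputs is $\epsilon$-LDP if changing its input changes the probability of each output by a factor of at most $e^\epsilon$. The randomized response $R_i$ is $\epsilon_i$-LDP, because its only two probabilities have ratio $e^{\epsilon_i}$.

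### 2.2. The Relaxation Algorithm

Suppose $X=a$. Pan's algorithm draws $o_1$ from $R_1(\cdot\mid a)$. For step $i\ge2$, abbreviate

$$
s=e^{\epsilon_{i-1}},\qquad t=e^{\epsilon_i},\qquad Z=t+m-1.
$$

The output $o_i$ depends on the past only through $o_{i-1}$, by way of the three numbers in [1, Eq. (54)]:

$$
\begin{aligned}
p_{aa}&=\frac{t}{t-1}-\frac ts\cdot\frac{s+m-1}{(t-1)Z},\\
p_{ba}&=\frac{t(t-s)}{(t-1)Z},\\
p_{bb}&=\frac{s}{t-1}-\frac{s+m-1}{(t-1)Z}.
\end{aligned}\tag{1}
$$

If $o_{i-1}=a$, then $o_i=a$ with probability $p_{aa}$. If $o_{i-1}=b\neq a$, then $o_i=a$ with probability $p_{ba}$ and $o_i=b$ with probability $p_{bb}$. In both cases, any remaining probability is shared equally among the remaining values. We do not assume that these are valid probabilities; the proof will show it.

### 2.3. Rejection Sampling

Let $B$ be a finite union of line segments, and let $|\cdot|$ denote length. A *dart* is a uniformly random point of $B$. All sets below are measurable.

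**Lemma 2.1.** *Let $C\subseteq B$ have positive length, and throw independent darts $U_1,U_2,\dots$. Let $D$ be the first dart in $C$, and let $H$ be the possibly empty list of darts before it. Then $D$ is uniform on $C$ and independent of $H$.*

*Proof.* Almost surely some dart lands in $C$. For $k\ge0$, $E\subseteq(B\setminus C)^k$, and $A\subseteq C$,

$$
\Pr(H\in E,\ D\in A)=\Pr\big((U_1,\dots,U_k)\in E\big)\,\frac{|A|}{|B|}.
$$

Comparing with the case $A=C$ shows that this equals $\Pr(H\in E)\,|A|/|C|$. ∎

## 3. DP Guarantee Relaxation by Rejection Sampling

This section first represents a single randomized response by a dart. It then uses one sequence of darts for all the budgets, and finally reads off the transition probabilities.

### 3.1. Randomized Response as a Dart

Put $q_i=1/(e^{\epsilon_i}-1)$, so that $1+q_i=e^{\epsilon_i}q_i$. The $i$-th *board* is

$$
B_i=W\cup\big([m]\times[0,q_i]\big),\qquad\text{where } W=\{0\}\times[0,1].
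$$

A point $(z,u)$ with $z\in[m]$ has *label* $z$. Points of the *wild segment* $W$ are labeled with the true value $a$. This is the only place where $a$ enters the construction.

On $B_i$, the label $a$ occupies length $1+q_i=e^{\epsilon_i}q_i$, and each other label occupies length $q_i$. Hence the label of a uniform point of $B_i$ has distribution $R_i(\cdot\mid a)$.

### 3.2. Continual Release of Privacy Budget

The boards are nested: $B_1\supseteq B_2\supseteq\dots\supseteq W$. Throw one secret sequence of independent darts at $B_1$. Let $D_i$ be the first dart in $B_i$, let $H_i$ be the list of darts before it, and report

$$
o_i=\text{the label of }D_i.
$$

This report needs no knowledge of later budgets. By Lemma 2.1, $D_i$ is uniform on $B_i$, which gives Property 1.1. Property 1.2 comes from the following observation.

**Lemma 3.1.** *There is a map $F_i$, not depending on $a$, such that $o_{\le i}=F_i(H_i,o_i)$.*

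*Proof.* Let $j\le i$. If some dart of $H_i$ lies in $B_j$, then the first such dart is $D_j$. It missed $B_i$, so it is not in $W$, and $o_j$ is its first coordinate. Otherwise $D_j=D_i$, so $o_j=o_i$. ∎

The distribution of $H_i$ does not depend on $a$, and $H_i$ is independent of $o_i$ by Lemma 2.1. Therefore, for every $y\in[m]^i$,

$$
\Pr(o_{\le i}=y\mid X=a)=R_i(y_i\mid a)\cdot\Pr\big(F_i(H_i,y_i)=y\big).\tag{2}
$$

The second factor is free of $a$, and $R_i$ is $\epsilon_i$-LDP. This proves Property 1.2 for the darts.

### 3.3. Transition Probabilities

It remains to show that the darts follow Eq. (1). Fix $X=a$ and $i\geq2$, and let

$$
\theta=1-\frac{q_i}{q_{i-1}}=\frac{t-s}{t-1}
$$

be the fraction that each ordinary segment loses at step $i$.

**Lemma 3.2.** *Given $o_{\le i-1}$, the output $o_i$ is a fresh draw from $R_i(\cdot\mid a)$ with probability $\theta$ if $o_{i-1}\ne a$, and with probability $\theta/s$ if $o_{i-1}=a$. Otherwise it repeats $o_{i-1}$.*

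*Proof.* Condition on the darts up to and including $D_{i-1}$. If $D_{i-1}\in B_i$, then $D_i=D_{i-1}$ and the output is repeated. If not, $D_i$ is the first of the later darts to land in $B_i$. These are still independent and uniform, so $o_i$ is a fresh draw by Lemma 2.1.

It remains to find the probability that $D_{i-1}\notin B_i$. Given $(H_{i-1},o_{i-1})$, the dart $D_{i-1}$ is uniform on the part of $B_{i-1}$ labeled $o_{i-1}$, by Lemma 2.1. The same therefore holds given $o_{\le i-1}$, which is a function of that pair by Lemma 3.1. This part has length $q_{i-1}$ if $o_{i-1}\neq a$, and $sq_{i-1}$ if $o_{i-1}=a$. In both cases it loses length $\theta q_{i-1}$. ∎

Thus the outputs form a Markov chain, and the probabilities of the transitions $a\to a$, $b\to a$, and $b\to b$ are, respectively,

$$
1-\frac\theta s+\frac\theta s\cdot\frac tZ,\qquad
\theta\cdot\frac tZ,\qquad
1-\theta+\theta\cdot\frac1Z.\tag{3}
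$$

The remaining values are equally likely, since they can be reached only by a fresh draw. Substituting

$$
\frac{s+m-1}{(t-1)Z}=\frac1{t-1}-\frac\theta Z
$$

into Eq. (1) gives exactly the three numbers in Eq. (3), because $\frac{s-1}{t-1}=1-\theta$ and $\frac{t-t/s}{t-1}=1-\frac\theta s$. The darts and Pan's algorithm therefore have the same initial distribution and the same transitions, and so the same joint distribution. We have proved the main theorem.

**Theorem 3.1** (Pan [1]). *For every $m\ge2$ and every $0<\epsilon_1\le\dots\le\epsilon_n$, Eq. (1) defines valid transition probabilities, and the resulting outputs satisfy Properties 1.1 and 1.2 for all $i\in[n]$.*

Eq. (1) also makes sense when $0=\epsilon_1<\epsilon_2$. In that case $s=\theta=1$ at step 2, so by Eq. (3) the output $o_2$ is a fresh draw. Then $o_1$ is uniform and independent of all later outputs, whatever $a$ is. The conclusion follows by applying the theorem to $\epsilon_2,\dots,\epsilon_n$.

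Lemma 3.2 also gives a simpler statement of the algorithm, in which no darts need to be stored.

> **Algorithm 1: Repeat or Redraw**
>
> **Input:** true value $a$, and budgets $\epsilon_1\le\epsilon_2\le\cdots$ arriving one at a time.
>
> 1. Report an $\epsilon_1$-LDP randomized response $o_1$.
> 2. When $\epsilon_i$ arrives, set $\rho=(e^{\epsilon_i}-e^{\epsilon_{i-1}})/(e^{\epsilon_i}-1)$.
> 3. If $o_{i-1}=a$, divide $\rho$ by $e^{\epsilon_{i-1}}$.
> 4. With probability $\rho$, report a fresh $\epsilon_i$-LDP randomized response as $o_i$. Otherwise report $o_i=o_{i-1}$.
> 5. Return to Step 2.

## 4. Discussion

### 4.1. Comparison with the Backward Construction

The backward method of [4]–[7] also yields a proof that is much shorter than the one in [1]. Put $r_i=(e^{\epsilon_i}-1)/(e^{\epsilon_i}+m-1)$. Draw $o_n$ first, and then let $o_{i-1}$ be a copy of $o_i$ with probability $r_{i-1}/r_i$ and uniform otherwise. Privacy follows by post-processing.

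To reach Theorem 3.1 by that route, one needs three further steps.

1. Compose the channels to verify the distribution of each output.
2. Turn the chain around, noting that its reversal is Markov and does not depend on future budgets. This is needed because $o_1$ is reported before $\epsilon_n$ is known.
3. Evaluate the forward transitions by Bayes' rule, case by case.

The dart construction replaces these steps with Lemma 2.1 and a comparison of lengths. Each output has the right distribution because it labels a uniform point of the right board, and the process runs forward from the outset. Sections 3.1 and 3.2 alone give an online algorithm with both properties, using no algebra beyond $1+q_i=e^{\epsilon_i}q_i$. The one substitution in Section 3.3 serves only to match the formulas printed in [1].

### 4.2. Collusion-Proofness

Eq. (2) says that, as a function of $a$, the likelihood of a transcript is proportional to the likelihood of its last entry. Hence, for every prior on $X$, the posterior given $o_{\le i}$ equals the posterior given $o_i$. This recovers the collusion-proofness theorem [1, Theorem 4.1] with no further argument.

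### 4.3. Choice of the Boards

Correlated sampling gives Property 1.1 for any nested boards with the right proportions, but Property 1.2 depends on their scale. For example, give the true value length $1$ and every other value length $e^{-\epsilon_i}$. A dart labeled with the true value then never drops off. If $\epsilon_1<\epsilon_2$ and $b\neq a$, the transcript $(a,b)$ is impossible under $X=a$ and possible under $X=b$, so no finite guarantee holds.

Our boards instead keep the *excess* length of the true value constant. Every relaxation then removes the same length from every label, which is why the rejected darts carry no information about $X$.
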